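# ON ESTIMATING THE LAW OF THE MAXIMUM OF SCALED COUNTS AND SUMS

Claude

*Autonomous unpublished manuscript*

Suppose $n$ balls fall into boxes with unknown probabilities $p_j$. Take the largest scaled deviation of a count from its mean, over $d$ of the boxes, where $d\to\infty$ and $\max p_j\log d\to0$. The normal approximation to the law of this maximum calls for $np_j\gg\log^3d$, and Efron's bootstrap can fail unless $np_j\gg\log^2d$. It is shown here that the law can be estimated consistently from the counts as soon as $np_j\gg\log d$, with no smoothness assumed of the $p_j$. No fixed multiple of $\log d$ is enough.

This comes from a theorem about $d$ sample means. The standardized summands are bounded by $B\ge3$, their correlations are bounded away from $1$, and each coordinate has maximal correlation $o(1/\sqrt{\log d})$ with the coordinates outside a neighborhood of size $m$. Over this class, the law of the maximum has a uniformly consistent estimator if and only if

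$$B^2(\log d+\log^2m)/n\to0 .$$

## 1. Introduction

Freedman [12] found the limit law for the maximum of scaled multinomial variables, in order to describe how far a histogram lies from its expectation; see also [10]. His theorem needs expected counts that are large compared with $\log^3d$, where $d$ is the number of boxes in play. He also singled out a weaker condition, that the expected counts be large compared with $\log d$. Between the two, large deviation terms enter; compare [1]. These terms depend on the box probabilities, which someone holding only the histogram does not know. The question here is whether the law of the maximum can still be recovered from the data.

The results are stated in this section, first for sums and then for counts. Sections 2 and 3 construct the two parts of an estimator, and §4 puts them together. The multinomial case is in §5, and the impossibility statements are proved in §6.

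At stage $n$, the data are $n$ independent copies $\mathbf X_i=(X_{i1},\dots,X_{id})$ of a random vector $(X_1,\dots,X_d)$ with unknown law. Let $X_j$ have mean $\mu_j$ and variance $\sigma_j^2>0$. Coefficients $\alpha_j>0$ and $\beta_j$ are given, and so is an exponent $\gamma\in\{0,1\}$. Put

$$S_j=n^{-1/2}\sum_i(X_{ij}-\mu_j),\qquad V_j=\alpha_jS_j/\sigma_j^\gamma+\beta_j,\qquad M=\max_jV_j,\tag{1.1}$$

and let $F$ be the distribution function of $M$. Fix $\rho\in[0,1)$. Everything else may depend on $n$. Assume

$$|X_j-\mu_j|\le B\sigma_j,\tag{1.2}$$

$$\operatorname{corr}(X_j,X_k)\le\rho\quad\text{for }j\ne k.\tag{1.3}$$

Assume also that each $j$ has a neighborhood $\Gamma_j\ni j$ with at most $m$ elements, where $k\in\Gamma_j$ iff $j\in\Gamma_k$, and that

$$\operatorname{Var}E\{f(X_j)\mid X_k,\ k\notin\Gamma_j\}\le r^2\operatorname{Var}f(X_j)\quad\text{for all bounded }f.\tag{1.4}$$

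Here $1\le m\le d$, and

$$d\to\infty,\qquad r^2\log d\to0.\tag{1.5}$$

Let $\mathcal P_n$ be the class of laws satisfying (1.2)–(1.4). The growth condition is

$$B^2(\log d+\log^2m)/n\to0.\tag{1.6}$$

Call an estimator $\hat F$ *consistent over* a class if $\sup_t|\hat F(t)-F(t)|\to0$ in probability, uniformly over that class. Estimators may be randomized.

**Theorem 1.7.** *Assume (1.5).*

(a) *If (1.6) holds, the estimator (4.1) is consistent over $\mathcal P_n$, uniformly in the coefficients. If $\hat c$ is its $q$-quantile, where $0<q<1$, then $P\{M\le\hat c\}\to q$, with the same uniformity.*

(b) *If $B\ge3$ and (1.6) fails, no estimator of the law of $\max_jS_j$ is consistent over $\mathcal P_n$. This is so even when $r=\rho=0$.*

The estimator uses $B$ and $m$. It does not use $\rho$, $r$ or the neighborhoods.

For the multinomial case, drop $n$ balls independently into boxes. Watch boxes $1,\dots,d$, which may or may not be all of them. Box $j$ has probability $p_j$ and receives $N_j$ balls. Put

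$$Z_j=\frac{N_j-np_j}{[np_j(1-p_j)]^{\gamma/2}},\qquad M=\max_j(\alpha_jZ_j+\beta_j)\quad\text{or}\quad M=\max_j(\alpha_j|Z_j|+\beta_j).\tag{1.8}$$

**Theorem 1.9.** *Let $d\to\infty$.*

(a) *Suppose $\lambda/\log d\to\infty$ and $\bar p\log d\to0$. Then the conclusions of 1.7(a) hold for (1.8), over all $p$ with $\lambda/n\le p_j\le\bar p$ for $j\le d$.*

(b) *Suppose $d$ is even and $n=\lambda d$, where $\lambda$ is an integer and $\lambda/\log d$ has a finite positive limit. Then no estimator of the law of $\max_j(N_j-np_j)$ is consistent over the probability vectors with $1/(2d)\le p_j\le3/(2d)$. The same is true in the Prokhorov metric.*

(c) *Suppose $p_j=1/d$ and $n=\lambda d$, where $\lambda/\log d\to\infty$ and $\lambda=O(\log^2d)$. Then Efron's bootstrap is not consistent for the law of $\max_j(N_j-np_j)$.*

Here are two special cases of 1.7, with $B$ fixed and (1.3) in force. If $m=d$, condition (1.4) is empty, and the threshold is $\log d=o(\sqrt n)$. Next, suppose the maximal correlation between $X_j$ and $\{X_i:|i-j|>k\}$ is $o(1/\log k)$, uniformly in $j$ and $n$. This is a maximal-correlation form of Berman's condition [4]. Taking $k$ near $\exp\sqrt{\log d}$ shows that the threshold is $\log d=o(n)$, as it is for independent coordinates.

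A heuristic explanation may help. Under weak dependence, $F(t)$ is close to $\exp(-\sum g_j)$, where $g_j=P\{V_j>t\}$. Estimating $\log g_j$ from the sample leaves an error of order $B\log d/\sqrt n$. Once this is large, the individual $g_j$ are out of reach. But only their sum is needed. It turns out that each $g_j$ has a nearly unbiased estimator with second moment $g_j^{2-o(1)}$, provided $B^2\log d=o(n)$. Each of these estimators is poor, but their sum is accurate. The errors need not average out within a group of $m$ dependent coordinates, and this produces the term $\log^2m$.

Now for earlier work. The modern theory of normal approximation for such maxima begins with Chernozhukov, Chetverikov and Kato [7]. With Koike [8], they have obtained the sharp error $Bn^{-1/2}\log^{3/2}d$ for any covariance, so the normal approximation stops at the cube of the logarithm. Deng and Zhang [9] studied bootstraps that match third moments, for $\log^5d=o(n)$. Fan, Hall and Yao [11] showed that bootstrap calibration of many $t$-tests reaches $\log d=o(\sqrt n)$. Jirak and Peer [13] estimate Edgeworth corrections of any fixed order to $\sum g_j$, for $d$ polynomial in $n$, and they also rely on removing bias coordinate by coordinate. The last two papers are the closest to this one. The main new points are an estimator that works throughout the range $\log d=o(n)$, and the exact condition (1.6).

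Unbounded summands, correlations tending to one, and the location of the maximum are not treated.

## 2. One coordinate

In §§2–4, assume (1.5)–(1.6) and take $n$ large. Uniformity is obtained by arguing along an arbitrary sequence of laws and coefficients. The positive constants $c,C$ may depend on $\rho$, and may change from line to line. Put

$$\delta=B/\sqrt n,\qquad L=\log d,\qquad u=(\delta^{-1}\log 2m)^{1/4},\qquad\varepsilon=(\delta^2L)^{1/4}.$$

Then

$$\varepsilon\to0,\qquad u\to\infty,\qquad\delta u^2\to0,\qquad\log m=o(u^2).\tag{2.1}$$

Let $Y,Y_1,Y_2,\dots$ be independent with law $P$, with mean $0$, variance $1$ and $|Y|\le B$. Write

$$T_k=Y_1+\dots+Y_k,\qquad S=T_n/\sqrt n,\qquad K(\theta)=\log Ee^{\theta Y}.$$

Since $|K'''|\le2BK''$, we have $K''(\theta)=e^{O(B|\theta|)}$. Let $1\le x\le c_0/\delta$, where $c_0$ is a small absolute constant, and put $b=x/\sqrt n$. Define $\theta_0$ by $K'(\theta_0)=b$, and put $\ell(b)=\theta_0b-K(\theta_0)$. Then

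$$\theta_0=b[1+O(\delta x)],\qquad n\ell(b)=\tfrac12x^2[1+O(\delta x)].$$

The first lemma is a uniform version of Cramér's theorem. It does not use the growth conditions.

**Lemma 2.2.** *Let $G(x)=e^{-n\ell(b)}/(x\sqrt{2\pi})$.*

(a) *Both $P\{S>x\}$ and $P\{S\ge x\}$ equal $G(x)[1+O(\delta x+x^{-2})]$, and both are at least $cG(x)$.*

(b) *If $n/2\le k\le n$, then $P\{T_k>y\}\le Cx^{-1}e^{kK(\theta_0)-\theta_0y}$ for all real $y$.*

*Proof.* Tilting by $\theta_0$ gives

$$P\{T_k>y\}=e^{kK(\theta_0)-\theta_0y}\,E_{\theta_0}\{e^{-\theta_0(T_k-y)};\,T_k>y\}.$$

The integrand has total variation $2$. By the Berry–Esseen theorem, replacing $T_k$ by a normal variable with the same tilted mean and variance changes the expectation by $O(\delta)$. The normal expectation is at most $C/(\theta_0\sqrt n)\le C/x$, which proves (b).

For $k=n$ and $y=nb$, the normal expectation is $e^{s^2/2}[1-\Phi(s)]$, where $s=\theta_0\sqrt{nK''(\theta_0)}=x[1+O(\delta x)]$. Mills' ratio gives (a). The weak inequality is handled in the same way. ∎

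In particular,

$$P\{S>x\}=\exp\{-\tfrac12x^2[1+o(1)]\}\quad\text{if }x\to\infty\text{ and }\delta x\to0.\tag{2.3}$$

So any $d$ such tails with $x\ge2\sqrt L$ have sum $o(1)$.

The next lemma shows that weakly correlated information hardly changes a tail probability, even in relative terms. Its first step is the tensor argument of Witsenhausen [17].

**Lemma 2.4.** *Let the pairs $(Y_i,U_i)$ be independent and identically distributed, with maximal correlation at most $r$ within a pair. Let $-\infty<x\le4\sqrt L$ and $g=P\{S>x\}$. Then*

$$\operatorname{Var}P\{S>x\mid U_1,\dots,U_n\}\le Cr^2Lg^2 .$$

*Proof.* Let $\sum_Af_A$ be the Hoeffding decomposition of the indicator of $\{S>x\}$, indexed by subsets of $\{1,\dots,n\}$. Conditioning on the $U$'s keeps the terms orthogonal, and multiplies the norm of $f_A$ by at most $r^{|A|}$. Put $\tau=1/L\ge r^2$. The variance is at most

$$\sum_{A\neq\emptyset}r^{2|A|}\|f_A\|^2\le r^2L\sum_A\tau^{|A|}\|f_A\|^2=r^2L\;E\big[P\{S>x\mid R,(Y_i)_{i\in R}\}^2\big].$$

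Here $R$ is an independent random set, containing each index independently with probability $\tau$. If $x\le1$ then $g\ge c$, and the proof is complete.

Suppose $x>1$. If $|R|\le n/2$, Lemma 2.2 bounds the conditional probability by $Cg\exp(\theta_0\sum_RY_i)$, because $K\ge0$. Given $R$, the mean square of this bound is at most $Cg^2e^{Cb^2|R|}$. Furthermore $Ee^{Cb^2|R|}\le e^{C\tau x^2}\le C$. Finally, $P\{|R|>n/2\}\le e^{-cn}\le g^2$, since $L=o(n)$. ∎

Turn now to estimation. Call the first $\lfloor n/2\rfloor$ rows the *pilot*, and the other rows the *second sample*. For the moment let $Y$ have any mean and variance $\sigma^2$, and let $S$ be centered as in (1.1). The target is

$$g=P\{S>a\sigma^\gamma\},$$

so the standardized threshold is $x=a\sigma^{\gamma-1}$. Let $\hat P$ be the empirical law of the pilot, with mean $\hat\mu$ and variance $\hat\sigma^2$. Put $\hat x=a\hat\sigma^{\gamma-1}$ and $b=a/\sqrt n$. For a law $Q$, write $Qf=\int f\,dQ$, and define

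$$H(\theta,Q)=\log Qe^{\theta(y-\mu_Q)}-\theta b\,\sigma_Q^\gamma.\tag{2.5}$$

Let $\theta$ minimize $H(\cdot,\hat P)$. The influence function of $H(\theta,\cdot)$ at $\hat P$ is

$$\psi(y)=\frac{e^{\theta y}}{\hat Pe^{\theta y}}-1-\theta(y-\hat\mu)-\gamma\theta b\,\frac{(y-\hat\mu)^2-\hat\sigma^2}{2\hat\sigma}.\tag{2.6}$$

Note that $\hat P\psi=0$. Let $\nu$ be an independent Poisson variable with mean $n/4$, and let $Y_1',Y_2',\dots$ be the second sample. For $u\le\hat x\le3\sqrt L$, put

$$\hat G=\frac{e^{nH(\theta,\hat P)}}{\hat x\sqrt{2\pi}}\prod_{i=1}^{\nu}[1+4\psi(Y_i')].\tag{2.7}$$

Put $\hat G=0$ if $\hat x>3\sqrt L$, or if (2.7) is negative or undefined. Since $P\{\nu>n/2\}\to0$, the second sample may be treated as infinite when studying (2.7).

The product is the "Poisson estimator" of an exponential, which is used in simulation; see [5]. For bounded $f$,

$$E\prod_{i\le\nu}[1+4f(Y_i')]=e^{nPf},\qquad\operatorname{Var}\prod_{i\le\nu}[1+4f(Y_i')]=e^{2nPf}\big(e^{4nPf^2}-1\big).\tag{2.8}$$

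Thus, on average, (2.7) makes the usual one-step correction inside the exponent.

The construction is unchanged when $Y$ is standardized and $a$ is replaced by $x$. So assume again that $Y$ has mean $0$ and variance $1$. Define

$$\Delta(Q)=\sum_{k\ge1}B^{2-k}|(Q-P)y^k|/k!\,.$$

Say that an entire function $f$ has *size $A$* if $|f(0)|,|f'(0)|\le A$ and $|f^{(k)}(0)|\le AB^{2-k}$ for $k\ge2$. For such $f$, and for $Q$ carried by $[-B,B]$,

$$|f(y)|\le CA(1+y^2)\ \text{ on }[-B,B],\qquad|(Q-P)f|\le A\Delta(Q).\tag{2.9}$$

Write $\Delta=\Delta(\hat P)$. Each $B^{2-k}Y^k$ is bounded by $B^2$ and has variance at most $B^2$. If $\Delta>s$, then $B^{2-k}|(\hat P-P)y^k|>ks/e$ for some $k$. Bernstein's inequality, summed over $k$, gives

$$P\{\Delta>s\}\le Ce^{-cs^2/\delta^2}\qquad\text{for }0<s\le1.\tag{2.10}$$

Let $\Delta'$ be the value of $\Delta(Q)$ at the empirical law of $Y_1',\dots,Y_\nu'$. It obeys the same bound, given any value $\nu\ge n/5$.

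**Lemma 2.11.** *Suppose $\Delta\le\varepsilon$ and $u\le\hat x\le3\sqrt L$. Then $u/2\le x\le4\sqrt L$, and (2.7) is defined and positive. Furthermore, uniformly:*

(a) $E\{\hat G\mid\text{pilot}\}=g\exp\{O(x^2\Delta^2)+o(1)\}$.

(b) $nP\psi^2\le C\delta^2x^4$ *and* $n(P\psi)^2\le Cx^2\Delta^2$.

(c) *If $\Delta'\le\varepsilon$ and $\nu\le n$, then $\hat G$ decreases in $a$ over the stated range.*

*Proof.* Clearly $\hat\mu=O(\Delta)$ and $\hat\sigma=1+O(\Delta)$, which gives the range of $x$. For $|s|\le1/(2B)$, the functions $e^{sy}$, $ye^{sy}$ and $y^2e^{sy}$ have size $C$. So the cumulant function $\hat K$ of $\hat P$ satisfies $\hat K''(s)=K''(s)+O(\Delta)$ there. The equations for $\theta$ and $\theta_0$ are

$$\int_0^\theta\hat K''=b\hat\sigma^\gamma,\qquad\int_0^{\theta_0}K''=b.$$

Since $Bb\to0$, it follows that $\theta$ exists and $\theta=\theta_0+O(b\Delta)$. But $\theta_0$ minimizes $H(\cdot,P)$, so

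$$H(\theta,P)=-\ell(b)+O(b^2\Delta^2).$$

Put $v=Pe^{\theta y}/\hat Pe^{\theta y}-1$. Since $e^{\theta y}-1$ has size $\theta$, we have $v=O(b\Delta)$. Direct substitution gives

$$H(\theta,P)-H(\theta,\hat P)-P\psi=\log(1+v)-v+\gamma\theta b\,\frac{(1-\hat\sigma)^2+\hat\mu^2}{2\hat\sigma}=O(b^2\Delta^2).$$

Next, $\hat K(\theta)=\theta\hat\mu+O(b^2)$, so $\psi$ has size $Cb^2$. By (2.9), $|\psi|\le C\delta^2x^2\to0$ on $[-B,B]$, and the factors in (2.7) are positive. Claim (a) follows from the last two displays, (2.8) and 2.2(a). Claim (b) follows from (2.9), because $EY^4\le B^2$ and $\hat P\psi=0$.

For (c), let a dot denote differentiation in $b$. Then $\dot\theta=\hat\sigma^\gamma/\hat K''(\theta)=O(1)$, and

$$\dot\psi=\dot\theta\big[(y-\hat K'(\theta))e^{\theta y-\hat K(\theta)}-(y-\hat\mu)\big]-\gamma(\dot\theta b+\theta)\frac{(y-\hat\mu)^2-\hat\sigma^2}{2\hat\sigma}.$$

Since $\hat K'(\theta)=\hat\mu+O(b)$, this function has size $Cb$. Also $\hat P\dot\psi=0$. By (2.9), the logarithm of the product in (2.7) has derivative

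$$\sum_{i\le\nu}\frac{4\dot\psi(Y_i')}{1+4\psi(Y_i')}=O\big(nb[\Delta+\Delta'+\delta^2x^2]\big)=o(nb).$$

On the other hand, $nH(\theta,\hat P)$ has derivative $-n\theta\hat\sigma^\gamma\le-cnb$, and $1/\hat x$ is decreasing. ∎

## 3. A moderate number of coordinates

A set of at most $e^{u^2}$ coordinates can be handled by a multiplier bootstrap. Condition (1.4) is not needed for this.

Give the rows of the second sample weights $w_i\in\{1,2\}$ with sum $n$. Let the $W_i$ be independent two-valued variables, independent of the data, with $EW_i=0$ and $EW_i^2=EW_i^3=w_i$. For $w_i=1$ this is Mammen's multiplier [16]. For $w_i=2$ the values are $2$ and $-1$. In both cases $|W_i|\le2$. Let $\bar X_j$ be the mean of coordinate $j$ in the second sample. Summing over that sample, put

$$S_j^*=n^{-1/2}\sum_iW_i(X_{ij}-\bar X_j).\tag{3.1}$$

Write $P^*$ and $E^*$ for probability and expectation given the data. Quantities from §2 carry a subscript $j$ when computed for coordinate $j$.

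Let $\mathcal G$ be the event that $\max_j\Delta_j\le\varepsilon$. It depends only on the pilot. By (2.10), its complement has probability at most $Cde^{-cL/\varepsilon^2}\to0$.

**Proposition 3.2.** *Let $J$ be a nonrandom set of at most $e^{u^2}$ coordinates. For $x\in\mathbb R^J$, put $\Pi(x)=P\{S_j/\sigma_j\le x_j\text{ for all }j\in J\}$. Uniformly in $J$ and $x$:*

(a) $P^*\{S_j^*/\sigma_j\le x_j\text{ for all }j\in J\}-\Pi(x)\to0$ *in probability.*

(b) *Making all the inequalities strict changes $\Pi(x)$ by $o(1)$.*

(c) *If $x_j'=x_j\hat\sigma_j/\sigma_j$, then $\Pi(x')-\Pi(x)\to0$ in probability.*

The proof uses logistic smoothing and moment matching, as in [7], [8], [9]. The key point is that one coordinate usually leads the others by a clear margin, so a coarse smoothing suffices. For normal variables, a result of this kind is in [3]. Here it comes from an approximate integration by parts that is familiar for spin glasses [6].

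*Proof.* Standardize the coordinates. Adjoin a coordinate $0$ that vanishes identically, and set $x_0=0$. Put $\omega=u(\delta u^2)^{-1/4}$, so that $u/\omega\to0$ and $\delta\omega^2\to0$. Define

$$\pi_j(z)=\frac{e^{\omega(z_j-x_j)}}{\sum_ke^{\omega(z_k-x_k)}},\qquad\chi(z)=\sum_{j\ne k}\pi_j(z)\pi_k(z).$$

If $v_0=0$, then $\pi_0(z+v)=\pi_0(z)/\sum_j\pi_j(z)e^{\omega v_j}$. For such $v$ and $1\le k\le4$,

$$\pi_j(z+v)\le e^{2\omega\|v\|_\infty}\pi_j(z),\qquad|\partial_v^k\pi_0(z)|\le C\omega^k\sum_j\pi_j(z)|v_j|^k.\tag{3.3}$$

Also $1-\max_j\pi_j\le\chi$. If $z\le x$, the index $0$ carries a largest weight. If $z_j\ge x_j$ for some $j\in J$, an index other than $0$ does. Hence

$$|\pi_0(z)-1\{z_j\le x_j\text{ for all }j\in J\}|\le\chi(z),\tag{3.4}$$

and the same holds with strict inequalities.

Let $S^\circ=n^{-1/2}\sum W_i\mathbf X_i$. Both $S^\circ$ and $S$ have the form $T=\sum\xi_i$, with independent centered terms. For $S$, take $\xi_i$ to be $n^{-1/2}$ times a sum of $w_i$ rows. The two versions of $\xi_i$ have the same joint moments through order three. In both, $|\xi_{ij}|\le2\delta$ and $E\xi_{ij}^4\le8\delta^2/n$.

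The derivative of $s\mapsto\xi\cdot\pi(z+s\xi)$ is $\frac12\omega\sum_{j,k}\pi_j\pi_k(\xi_j-\xi_k)^2$. By (1.3), $E(\xi_{ij}-\xi_{ik})^2\ge(1-\rho)w_i/n$ for $j\neq k$. Using (3.3) twice,

$$\begin{aligned}E[T\cdot\pi(T)]&=\sum_iE\big[\xi_i\cdot\{\pi(T)-\pi(T-\xi_i)\}\big]\\&\ge c\omega\sum_i\frac{w_i}nE\chi(T-\xi_i)\ \ge\ c\omega E\chi(T).\end{aligned}$$

The left side is at most $E\max_jT_j\le Cu$, by Bernstein's inequality. Thus

$$E\chi(S)+E\chi(S^\circ)\le Cu/\omega\to0.\tag{3.5}$$

With (3.4), this proves (b), and shows that $\Pi(x)=E\pi_0(S)+o(1)$.

Now exchange the summands one at a time. By Taylor's theorem and (3.3),

$$|E\pi_0(S)-E\pi_0(S^\circ)|\le C\omega^4\delta^2\to0.$$

Next, put $\Psi=E^*\pi_0(S^\circ)$ and $\Psi_i=E^*\pi_0(S^\circ-\xi_i)$. Since $EW_i=0$,

$$|\Psi-\Psi_i|\le C\omega^2n^{-1}\sum_jE^*\pi_j(S^\circ-\xi_i)\,X_{ij}^2.$$

The weights in this sum add to one, and neither they nor $\Psi_i$ depend on row $i$. So Jensen's inequality gives $E(\Psi-\Psi_i)^2\le C\omega^4B^2/n^2$. By the Efron–Stein inequality, $\operatorname{Var}\Psi\le C\omega^4\delta^2\to0$.

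Finally, $S^\circ-S^*=(n^{-1/2}\sum W_i)\bar X$. Over $J$, therefore, $\omega\|S^*-S^\circ\|_\infty=O_P(\omega u/\sqrt n)=o_P(1)$. By (3.3)–(3.5), the indicator of $\{S^*\le x\}$ differs from $\pi_0(S^\circ)$ by $o(1)$ in mean. This proves (a).

For (c), note that $P\{\max_J|S_j|\ge1.9u\}\to0$. So on $\mathcal G$, truncating the $x_j$ at $\pm2u$ changes both $\Pi(x)$ and $\Pi(x')$ by $o(1)$. After truncation, $|x_j'-x_j|\le Cu\Delta_j$. Take a copy of $S$ independent of the pilot. Changing $x$ to $x'$ divides $\pi_0(S)$ by $\sum_j\pi_j(S)e^{\omega(x_j-x_j')}$. On $\mathcal G$, the mean distance of this sum from $1$ is at most

$$\max_jE\{e^{C\omega u\Delta_j}-1;\ \Delta_j\le1\}.$$

This tends to $0$ by (2.10), because $\omega u\delta\to0$. ∎

## 4. The general case

For a level $t$, put

$$a_j=(t-\beta_j)/\alpha_j,\qquad x_j=a_j\sigma_j^{\gamma-1},\qquad\hat x_j=a_j\hat\sigma_j^{\gamma-1}.$$

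Let $\tau_j$ be the level at which $\hat x_j=u$. Let $J$ consist of the $\min(d,\lfloor e^{u^2}\rfloor)$ coordinates with the largest $\tau_j$, breaking ties by index. Put $t_0=\max_{j\notin J}\tau_j$, or $-\infty$ if $J$ contains every coordinate. Then $\hat x_j\ge u$ whenever $j\notin J$ and $t\ge t_0$. The set $J$ depends only on the pilot, and is nonrandom when $\gamma=1$.

Let $V_j^*=\alpha_jS_j^*/\hat\sigma_j^\gamma+\beta_j$. Compute $\hat G_j(t)$ from (2.7), with the same $\nu$ for all $j$. The estimator is

$$\hat F(t)=P^*\{\max_{j\in J}V_j^*\le t\}\,\exp\Big\{-\sum_{j\notin J}\hat G_j(t)\Big\}\quad\text{for }t\ge t_0.\tag{4.1}$$

Put $\hat F(t)=0$ for $t<t_0$. If some $\hat\sigma_j=0$, define $\hat F$ arbitrarily; this does not happen on $\mathcal G$.

Until the last step of the proof, fix a nonrandom sequence of levels $t$. Put $E_j=\{V_j>t\}$ and $g_j=P(E_j)$. For a set $I$ of coordinates, let

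$$\Lambda(I)=\sum_{j\in I}g_j,\qquad F_I=P\{\text{no }E_j\text{ occurs for }j\in I\},\qquad I_+=\{j\in I:x_j\ge u/2\}.$$

Let $\hat F_I$ be the expression (4.1) with the coordinates outside $I$ deleted, keeping the same $J$. Both $F_I$ and $\hat F_I$ decrease as $I$ grows.

In 4.2–4.5, the set $I$ is nonrandom. Condition (1.4) is needed only *on $I$*, that is, for the subvector indexed by $I$. This will matter in §5. Let $\eta=Cr\sqrt L\to0$, with $C$ chosen so that the bound in 2.4 is $\eta^2g^2$.

**Lemma 4.2.** *If $\Lambda(I)/m\to\infty$, then $F_I\to0$.*

*Proof.* By (2.3), the $j$ with $x_j>4\sqrt L$ may be discarded. Let $s$ be the standard deviation of the number of events $E_j$, $j\in I$, that occur. The indicator of $E_j$ has covariance at most $mg_j$ with the part of this number coming from $\Gamma_j$. By 2.4, its covariance with the rest is at most $\eta g_j(s+m)$. So

$$s^2\le2m\Lambda(I)+\eta s\Lambda(I).$$

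Hence $s/\Lambda(I)\to0$, and Chebyshev's inequality applies. ∎

Call $I$ *light* if $\Lambda(I_+)=O(1)$ and $\log[1+\Lambda(I)]=o(u^2)$. Call it *heavy* if $\Lambda(I_+)\to\infty$, or if $\Lambda(I)\ge e^{cu^2}$ for some fixed $c>0$. Every subsequence has a further subsequence along which $I$ is light or heavy.

The next lemma is a Poisson approximation in the manner of [2].

**Lemma 4.3.** *If $I$ is light, then $F_I=F_{I\setminus A}\,e^{-\Lambda(A)}+o(1)$, uniformly over $A\subset I_+$.*

*Proof.* Again discard the $j$ with $x_j>4\sqrt L$. The first claim is that

$$P(E_j\cap E_k)+g_jg_k\le(g_j+g_k)e^{-cu^2}\qquad\text{for }j\in I_+,\ k\ne j.$$

The product term is covered by $g_j\le e^{-cu^2}$. For the intersection, let $x$ be the larger of $x_j,x_k$, and let $y$ be the smaller. If $y\le x/2$, then (2.3) shows that one of $g_j,g_k$ is at most $e^{-cx^2}$ times the other. If $y>x/2$, apply Bernstein's inequality to $S_j/\sigma_j+S_k/\sigma_k$. This gives

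$$P(E_j\cap E_k)\le\exp\{-[1-o(1)]y^2/(1+\rho)\},$$

while $g_j+g_k\ge\exp\{-[1+o(1)]y^2/2\}$. The claim follows, since $\rho<1$.

Now add the members of $A$ to $I\setminus A$ one at a time. When $j$ is added, let $D$ be the event that there is no exceedance among the coordinates already present. Let $D'$ be the same event with the coordinates in $\Gamma_j$ ignored. By 2.4, $|P(D'\cap E_j)-g_jP(D')|\le\eta g_j$. So

$$|P(D\cap E_j)-g_jP(D)|\le\eta g_j+\sum_{k\in I\cap\Gamma_j,\ k\ne j}[P(E_j\cap E_k)+g_jg_k].$$

Summed over $j\in A$, the right side is at most $\eta\Lambda(I_+)+2m\Lambda(I)e^{-cu^2}\to0$. Therefore

$$F_I=F_{I\setminus A}\prod_{j\in A}(1-g_j)+o(1).$$

The $g_j$ in this product are uniformly small and have bounded sum. ∎

**Lemma 4.4.** *If $I$ is light, then on the event $\{t\ge t_0\}$,*

$$\sum_{j\in I\setminus J}\hat G_j-\Lambda(I\setminus J)\to0\quad\text{in probability}.$$

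*Proof.* Work on $\mathcal G\cap\{t\ge t_0\}$, where $I\setminus J\subset I_+$. The $j$ with $\hat x_j>3\sqrt L$ have $\hat G_j=0$, and their $g_j$ sum to $o(1)$. For the other $j\in I\setminus J$, Lemma 2.11 applies. Write $\bar G_j=E\{\hat G_j\mid\text{pilot}\}$.

First take those $j$ with $\Delta_j>\delta/\varepsilon$. By 2.11(a), the sum of their $g_j+\bar G_j$ is at most

$$C\sum_{j\in I_+}g_j\,e^{CL\Delta_j^2}\,1\{\delta/\varepsilon<\Delta_j\le\varepsilon\}.$$

This has mean $o(1)$ by (2.10), since $\delta^2L\to0$ and $1/\varepsilon\to\infty$. The $\hat G_j$ are nonnegative, so Markov's inequality disposes of these $j$.

Let $A$ be the set of indices that remain. On $A$ we have $x_j^2\Delta_j^2\le16\varepsilon^2$, so $\bar G_j=g_j[1+o(1)]$ uniformly. Condition on the pilot, and let $s^2$ be the variance of $\sum_A\hat G_j$. It is enough to show that $s\to0$.

By (2.8), 2.11(b) and (2.3),

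$$\operatorname{Var}\hat G_j\le Cg_j^2\exp(C\delta^2x_j^4)\le g_je^{-cu^2},$$

because $\delta^2x_j^4=o(x_j^2)$. So the covariances between neighbors, including the variances, sum to at most $m\Lambda(I_+)e^{-cu^2}=o(1)$. Likewise, $\sum_{k\in A\cap\Gamma_j}\hat G_k$ has standard deviation $o(1)$, uniformly in $j$.

For the other covariances, condition also on $\nu$ and on the columns of the second sample indexed by $I\setminus\Gamma_j$. In the product defining $\hat G_j$, this replaces $\psi_j$ by

$$\bar\psi_j=E\{\psi_j(X_j)\mid X_k,\ k\in I\setminus\Gamma_j\}.$$

By (1.4) and 2.11(b),

$$nE\bar\psi_j^2\le n(E\psi_j)^2+r^2nE\psi_j^2\le C\varepsilon^2+C(r^2L)(\delta^2L)\to0.$$

By (2.8), the conditional mean of $\hat G_j$ has standard deviation $o(g_j)$. So the covariance of $\hat G_j$ with $\sum_{k\in A\setminus\Gamma_j}\hat G_k$ is at most $o(g_j)(s+1)$. Summing over $j$ gives $s^2\le o(1)(s+1)$, and hence $s\to0$. ∎

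**Proposition 4.5.** *Suppose (1.4) holds on $I$. Then $(\hat F_I-F_I)1\{t\ge t_0\}\to0$ in probability. If $I$ is heavy, then $F_I\to0$.*

*Proof.* Suppose first that $I$ is light. Apply 3.2(a) to $I\cap J$, given the pilot. If $\gamma=1$, apply 3.2(c) as well. This shows that the bootstrap factor in $\hat F_I$ is $F_{I\cap J}+o_P(1)$. Now use 4.4, and 4.3 with $A=I\setminus J$.

Suppose next that $\Lambda(I_+)\to\infty$. For any fixed $h>0$, there is a set $I'\subset I_+$ with $\Lambda(I')\to h$. This set is light, and $F_{I'}\to e^{-h}$ by 4.3. By monotonicity and the case already proved, $F_I$ and $\hat F_I1\{t\ge t_0\}$ are both at most $e^{-h}+o_P(1)$. Let $h\to\infty$.

After passing to subsequences, the only case left has $\Lambda(I_+)=O(1)$ and $\Lambda(I)\ge e^{cu^2}$. Choose $I'\subset I$ with $mu\le\Lambda(I')\le mu+1$. This set is light, and $F_{I'}\to0$ by 4.2. Conclude as before. ∎

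*Proof of 1.7(a).* From here on, (1.4) enters only through the conclusions of 4.5 for the set $I$ of all coordinates.

On $\mathcal G\cap\{t<t_0\}$, there are $\lfloor e^{u^2}\rfloor$ coordinates with $x_j\le1.1u$. This forces $\Lambda(I)\ge e^{u^2/3}$. So $F(t)\to0$ along the stages at which that event is possible, and $\hat F(t)=0$ on the event. Together with 4.5, this proves that $\hat F(t)-F(t)\to0$ in probability, for every sequence of levels.

Next, $P\{M=t\}\to0$. If $I$ is heavy, this follows from $F(t)\to0$. If $I$ is light, then $I\setminus I_+$ has at most $\Lambda(I)e^{u^2/7}\le e^{u^2}$ members. By 3.2(b), the maximum over these equals $t$ with probability $o(1)$. By 2.2(a) and (2.3), $\sum_{I_+}P\{V_j=t\}\to0$ too. Since the levels were arbitrary, the largest jump of $F$ tends to $0$.

By (2.10) and 2.11(c), $\hat F$ is nondecreasing with probability tending to one. Fix $k$, and apply the pointwise result at the $i/k$-quantiles of $F$, for $0<i<k$. It follows that $\sup_t|\hat F-F|\le1/k+o_P(1)$, which proves consistency.

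Finally, let $h>0$ be small. With probability tending to one, $\hat c$ lies between the $(q-h)$- and $(q+h)$-quantiles of $F$. Since the jumps of $F$ vanish, $P\{M\le\hat c\}\to q$. ∎

## 5. The multinomial case

Multinomial counts are negatively associated [14]. In particular, for any thresholds $k_j$,

$$P\{N_j\le k_j\text{ for all }j\}\le\prod_jP\{N_j\le k_j\},\tag{5.1}$$

and the same holds for the events $\{N_j\ge k_j\}$.

*Proof of 1.9(a).* List the balls in random order. Let $X_j$ indicate that a ball lands in box $j$. For the two-sided maximum, adjoin the coordinates $-X_j$, and make $X_j$ and $-X_j$ neighbors. Take $m=2$, $\rho=1/2$ and $B^2=n/\lambda$. Then (1.2), (1.3) and (1.6) hold for large $n$.

Let $I$ be a set of watched boxes with total probability at most $1-w$, where $w>0$ is fixed. Let $j\in I$. A ball misses the other boxes of $I$ with some probability $w'\ge w$. Given the indicators of those boxes, the mean of $X_j$ is $p_j/w'$ on that event, and $0$ off it. This conditional mean has variance at most $p_j^2/w$. Since $X_j$ takes only two values, (1.4) holds on $I$ with $r^2=2\bar p/w$, and (1.5) holds too. If the watched boxes have total probability at most $1/2$, this finishes the proof.

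Otherwise, it is enough to verify the conclusions of 4.5 for the full set. By (5.1), applied to the upper or the lower exceedances,

$$F_I\le e^{-\Lambda(I)/2}\quad\text{for every }I.$$

This gives the conclusion about heavy sets.

For the other conclusion, fix $k\ge2$. Divide the watched boxes into $k$ groups, each of probability at least $1/(3k)$. Let $A$ be the group with the smallest $\Lambda(A)$, and let $A'$ be the union of the others. Proposition 4.5 applies to both $A$ and $A'$. Furthermore,

$$F_{A'}-(1-F_A)\le F(t)\le F_{A'},$$

and the same inequalities hold for $\hat F$ when $t\ge t_0$. If $\Lambda(A)\le k^{-1/2}$, then $1-F_A\le k^{-1/2}$. If not, then $F_{A'}\le e^{-(k-1)/(2\sqrt k)}$. So on $\{t\ge t_0\}$,

$$|\hat F(t)-F(t)|\le k^{-1/2}+e^{-(k-1)/(2\sqrt k)}+o_P(1).$$

Let $k\to\infty$. ∎

*Proof of 1.9(c).* Pass to a subsequence with $L/\sqrt\lambda\to\kappa\in(0,\infty]$. Let $g(v)$ be the chance that a binomial variable with $n$ trials and mean $v$ exceeds $v+t$. Fix a small $h>0$. By 2.2(a), the level $t$ can be chosen so that $dg(\lambda)\to h$, and then $t^2/(2\lambda L)\to1$.

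The exponent $n\ell$ in 2.2 is

$$(v+t)\log\frac{v+t}{v}+(n-v-t)\log\frac{n-v-t}{n-v}.$$

For $v=\lambda+O(\sqrt\lambda)$, its derivative in $v$ is $-[1+o(1)]L/\lambda$. So, uniformly for bounded $z$,

$$g(\lambda+z\sqrt\lambda)=g(\lambda)\exp\{[1+o(1)]zL/\sqrt\lambda+o(1)\}.$$

By the central limit theorem, (5.1) and Chebyshev's inequality, the empirical law of the $(N_j-\lambda)/\sqrt\lambda$ tends to the standard normal in probability. Choose $A$ with $1<A<e^{\kappa^2/2}$. Then $\sum_jg(N_j)\ge Ah$ with probability tending to one. In that case (5.1) shows that the bootstrap distribution function at $t$ is at most $e^{-Ah}$. But $F(t)\ge1-h+o(1)$, and $1-h>e^{-Ah}$ for small $h$. ∎

## 6. The converses

There are two obstacles, one for each term in (1.6). The first is that the fractional parts of the expected counts can be hidden. The method is moment matching, as in [15]. In this section, constants may depend on the limits assumed.

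**Lemma 6.1.** *Let $\lambda\to\infty$ through integers, with $3\lambda\le n$, and let $\lambda/\log d$ have a finite positive limit. Let $N_1,\dots,N_d$ be binomial, with $n$ trials and means $\lambda_j$. Suppose they are independent, or else that they are multinomial with $d$ even and $n=\lambda d$. Put $M=\max_j(N_j-\lambda_j)$. There are two priors on $(\lambda_j)\in[\lambda/2,3\lambda/2]^d$ such that:*

(a) *The two marginal laws of the counts are at variation distance $o(1)$.*

(b) *Take one parameter from the support of each prior. The two laws of $M$ are at Prokhorov distance at least $c$, and their distribution functions differ by at least $c$ at some point above $1$.*

*In the independent case, $\lambda_j\ge\lambda$ under both priors.*

*Proof.* Put $k=\lceil4\log d\rceil$. Fix $h$, the reciprocal of a large even integer, so that eventually

$$kh\le\lambda/2,\qquad 2ekh^2/\lambda\le e^{-1}.$$

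Let $U$ be binomial with $k$ trials and success probability $1/2$. Condition it to be even for the first prior, and odd for the second. The two versions have the same moments of order below $k$, because a $k$th difference annihilates polynomials of lower degree.

In the independent case, put $\lambda_j=\lambda+hU_j$, with independent copies $U_j$. In the multinomial case, pair the boxes, and give each pair the means $\lambda\pm hU$, independently from pair to pair.

Consider $N$ Bernoulli trials with success probability $p+sU$. Expand the likelihood ratio with respect to $p$ in products of the centered trials. These products are orthogonal, and those of degree below $k$ cancel between the two mixtures. So the squared $L^1$ distance between the mixtures is at most

$$\sum_{i\ge k}\binom Ni\Big[\frac{k^2s^2}{p(1-p)}\Big]^i.$$

In the independent case, take $N=n$, $p=\lambda/n$ and $s=h/n$. In the multinomial case, condition on the pair totals. Their law is free of the parameters, and given the totals the pairs are independent. Take $N$ to be a pair total, with $p=1/2$ and $s=h/(2\lambda)$. Note that $E\binom Ni\le(2\lambda)^i/i!$. In both cases the bound has mean at most

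$$\sum_{i\ge k}(2k^2h^2/\lambda)^i/i!\le\sum_{i\ge k}e^{-i}\le2d^{-4}.$$

Taking square roots and adding over boxes or pairs proves (a).

Under the first prior, $M$ lies in $2h\mathbb Z$. Under the second, it lies in $2h\mathbb Z+h$. So the Prokhorov distance is at least $h$. To finish, it suffices to find an atom of $M$ above $1$ with mass bounded below.

Put $\Lambda(t)=\sum_jP\{N_j-\lambda_j>t\}$. For a small fixed $\zeta>0$, Lemma 2.2(a) gives

$$\Lambda(\zeta\lambda)\ge d\,e^{-C\zeta^2\lambda}\to\infty.$$

For $i\ge\lambda_j$, we have $P\{N_j=i+1\}\le P\{N_j=i\}\lambda_j/(i+1)$. So $\Lambda(t+1)\le\Lambda(t)/(1+2\zeta/3)$ for $t\ge\zeta\lambda$. Consequently there is a level $t\ge\zeta\lambda$ with $\Lambda(t)\ge2$ and $\Lambda(t+C)\le1/4$. By independence or (5.1),

$$P\{t<M\le t+C\}\ge1-e^{-2}-1/4>1/2.$$

This interval contains a bounded number of lattice points, and one of them is the required atom. ∎

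*Proof of 1.9(b).* By 6.1(b), a consistent estimator would tell the two priors apart with probability tending to one. This contradicts 6.1(a). ∎

*Proof of 1.7(b).* If (1.6) fails, one of two cases holds along a subsequence. In each case only some coordinates are used. Make the others independent of everything else, with equally likely values $\pm1/n$. They do not affect the distribution function of $\sqrt nM$ above $1$.

*Case 1: $\delta^2\log d\ge\kappa>0$.* Decrease $B$ to $\max\{3,(\kappa n/\log d)^{1/2}\}$. This shrinks the class, preserves the inequality, and makes $\delta\to0$. Put $\lambda=\lceil\delta^{-2}\rceil$. Use $\lfloor e^{\kappa\lambda/2}\rfloor\le d$ independent Bernoulli coordinates, with the priors of 6.1. Their success probabilities lie between $B^{-2}$ and $1/2$, so (1.2) holds. The counts are sufficient, so 6.1 rules out a consistent estimator.

*Case 2: $\delta^2\log d\to0$ and $\delta\log m\ge\kappa>0$.* The obstacle here is a scale shared by one neighborhood. Put $m'=\lfloor e^{\kappa/\delta}\rfloor\le m$. For $j\le m'$, let $X_j=Re_j$, where the $e_j$ are independent fair signs and $R$ is an independent Bernoulli variable. Its success probability is $p=B^{-2}$ under the first hypothesis, and $p(1+\delta)$ under the second. Both laws are in $\mathcal P_n$ with $r=\rho=0$.

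The likelihood ratio of the sample has second moment

$$[1+p\delta^2/(1-p)]^n\le e^{9/8}.$$

So the second hypothesis is contiguous to the first.

Let $N$ be the number of rows with $R=1$, and put $\lambda=np=\delta^{-2}$. Pass to a subsequence along which $p\to p_\infty$. Then $(N-\lambda)/\sqrt\lambda$ converges in law to a normal variable $Z$ with variance $1-p_\infty$. Its mean is $0$ under the first hypothesis and $1$ under the second.

Given $N$, the $\sqrt nS_j$ for $j\le m'$ are independent simple random walks with $N$ steps. Apply 2.2 to fair signs. Choose $y$ so that the expression $G$, computed for $\lambda$ steps at $x=y/\sqrt\lambda$, equals $1/m'$. Then

$$x^2/2=[1+o(1)]\log m'=[1+o(1)]\kappa\sqrt\lambda.$$

For $N=\lambda+O(\sqrt\lambda)$, the derivative of $N\ell(y/N)$ in $N$ is

$$-[1+o(1)]\,y^2/(2\lambda^2)=-[1+o(1)]\,\kappa/\sqrt\lambda.$$

So a walk with $\lambda+z\sqrt\lambda$ steps ends above $y$ with probability $[1+o(1)]e^{\kappa z}/m'$, uniformly for bounded $z$. Therefore

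$$F(y/\sqrt n)\to E\exp\{-e^{\kappa Z}\}.$$

This limit is strictly smaller under the second hypothesis. A consistent estimator, evaluated at $y/\sqrt n$, would converge in probability to different constants under the two hypotheses. Contiguity makes that impossible. ∎

## References

1. C. W. Anderson, S. G. Coles and J. Hüsler, *Maxima of Poisson-like variables and related triangular arrays*, Ann. Appl. Probab. **7** (1997).
2. R. Arratia, L. Goldstein and L. Gordon, *Two moments suffice for Poisson approximations: the Chen–Stein method*, Ann. Probab. **17** (1989).
3. A. Belloni, E. X. Fang and S. Shen, *Anti-concentration inequalities for the difference of maxima of Gaussian random vectors*, arXiv:2408.13348.
4. S. M. Berman, *Limit theorems for the maximum term in stationary sequences*, Ann. Math. Statist. **35** (1964).
5. A. Beskos, O. Papaspiliopoulos, G. O. Roberts and P. Fearnhead, *Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes*, J. Roy. Statist. Soc. B **68** (2006).
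6. P. Carmona and Y. Hu, *Universality in Sherrington–Kirkpatrick's spin glass model*, Ann. Inst. H. Poincaré Probab. Statist. **42** (2006).
7. V. Chernozhukov, D. Chetverikov and K. Kato, *Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors*, Ann. Statist. **41** (2013).
8. V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike, *Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions*, arXiv:2611.21474.
9. H. Deng and C.-H. Zhang, *Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors*, Ann. Statist. **48** (2020).
10. P. Diaconis and D. Freedman, *On the maximum difference between the empirical and expected histograms for sums*, Pacific J. Math. **100** (1982).
11. J. Fan, P. Hall and Q. Yao, *To how many simultaneous hypothesis tests can normal, Student's t or bootstrap calibration be applied?*, J. Amer. Statist. Assoc. **102** (2007).
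12. D. Freedman, *On the maximum of scaled multinomial variables*, Pacific J. Math. **100** (1982).
13. M. Jirak and D. Peer, *Edgeworth expansions for high-dimensional maxima: higher-order inference from pooled moments*, arXiv:2612.50355.
14. K. Joag-Dev and F. Proschan, *Negative association of random variables with applications*, Ann. Statist. **11** (1983).
15. O. Lepski, A. Nemirovski and V. Spokoiny, *On estimation of the $L_r$ norm of a regression function*, Probab. Theory Related Fields **113** (1999).
16. E. Mammen, *Bootstrap and wild bootstrap for high dimensional linear models*, Ann. Statist. **21** (1993).
17. H. S. Witsenhausen, *On sequences of pairs of dependent random variables*, SIAM J. Appl. Math. **28** (1975).
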